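# Coefficient Limits of the Forward and Backward Stagewise Algorithm Can Be Uncomputable for Collinear Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stagewise algorithms approximate Lasso paths with steps of a fixed size ε and are justified by letting ε go to zero. For the Forward and Backward Stagewise (Fabs) algorithm, this justification has been extended to losses that are not strictly convex. This study determines how far the extension can go, with unit penalty weights and exact arithmetic. For least squares, the Fabs estimate is within O(ε) of the set of Lasso solutions. When that set is not a single point, however, one coefficient can reproduce the lower and upper limits of any computable sequence in [0, 1]. Its limit may therefore fail to exist, or exist and be uncomputable. Whether the limit exists is a $\Pi^0_3$-complete question, which is the highest complexity possible. The proof builds an integer design with linearly dependent columns on which Fabs executes an arbitrary counter program for all small ε. The construction holds for an open set of responses. For suitable distributions with discrete covariates, it also holds with high probability for the smoothed partial rank and smoothed 0–1 losses.

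**Keywords:** Forward and backward stagewise; Lasso; Nonunique solutions; Counter machine; Undecidability

## 1. Introduction

Sparse regression estimates are commonly defined through the objective function

$$Q(\beta;\lambda)=L(\beta)+\lambda\|\beta\|_1, \tag{1}$$

where $L$ is a loss and $\lambda>0$ is a tuning parameter. Since $\lambda$ is chosen from data, a whole path of estimates is needed. Stagewise algorithms generate one by changing a single coefficient at a time by a small amount $\varepsilon$. Their connections to the Lasso are studied in Efron et al. (2004), Hastie et al. (2007), and Tibshirani (2015).

Two such algorithms allow backward steps. BLasso (Zhao and Yu, 2007) converges to the Lasso path as $\varepsilon\to0$ for smooth and strongly convex losses. Fabs (Shi et al., 2018) chooses its steps from the gradient and is designed for more general losses. Proposition 1 and Remark 3 of that article state that its estimates converge to a stationary point, and to a global minimizer if $L$ is convex. The underlying argument bounds the violation of the optimality conditions. When (1) has many minimizers, as can happen with discrete covariates, such a bound leaves three questions open. Does the estimate have a limit? Which minimizer is it? How small must $\varepsilon$ be?

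For other algorithms, nonuniqueness is fairly harmless. LARS returns a well-defined solution for every design (Tibshirani, 2013), and coordinate descent converges linearly to a single solution (Luo and Tseng, 1992). Known negative results are of three types.

- The exact Lasso path can have exponentially many pieces (Mairal and Yu, 2012), even for data of polynomial bit length (Sharma, 2026). That path is still computable.
- Frank–Wolfe iterates can fail to converge on specially built smooth convex functions (Bolte et al., 2022). This is the closest earlier nonconvergence result that we know.
- The Lasso can be uncomputable when its input is available only approximately (Bastounis et al., 2021). Our inputs are exact integers.

In this article, we show that the three questions have no general answer for Fabs, even for least squares. Given any computable sequence in $[0,1]$, we construct a Lasso problem whose first Fabs coefficient has the same lower and upper limits. A run of Fabs with rational $\varepsilon$ is a finite computation, so nothing worse is possible. The behavior survives perturbations of the response and does not depend on how ties are broken. It requires exact collinearity, and it concerns coefficients rather than fitted values.

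The main observation is that a backward step is available only for a nonzero coefficient, so it can test a counter for zero. Counter programs are universal (Minsky, 1967). Embedding computation in a dynamical system is an established technique; see Koiran et al. (1994) for piecewise affine maps and Šíma and Orponen (2003) for systems with an energy function. Viewing a greedy residual as a dynamical system is familiar from herding (Welling, 2009). The task here is to make a prescribed descent method, on a convex objective, start a program by itself and run it without error for every small $\varepsilon$.

Section 2 reviews Fabs. Section 3 presents a small example, the construction, and its consequences. Section 4 treats the two nonconvex losses of Shi et al. (2018), and Section 5 concludes. Proofs are in the appendices.

## 2. The Fabs algorithm

We take all adaptive Lasso weights equal to one. Let $1_l$ be the $l$th unit vector and $\mathcal A^t$ the support of $\beta^t$. Start from $\beta^0=0$ and $\lambda^0=\infty$. If $\mathcal A^t$ is nonempty, Fabs finds the candidate

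$$k\in\arg\min_{l\in\mathcal A^t}\{-\nabla_lL(\beta^t)\,\mathrm{sign}(\beta^t_l)\}.$$

It takes the backward step $\beta^{t+1}=\beta^t-\varepsilon\,\mathrm{sign}(\beta_k^t)1_k$, with $\lambda^{t+1}=\lambda^t$, if this strictly decreases $Q(\cdot;\lambda^t)$. Otherwise it picks $k\in\arg\max_l|\nabla_lL(\beta^t)|$ and takes the forward step

$$\beta^{t+1}=\beta^t-\varepsilon\,\mathrm{sign}(\nabla_kL(\beta^t))1_k,\qquad \lambda^{t+1}=\min\Big\{\lambda^t,\frac{L(\beta^t)-L(\beta^{t+1})}{\varepsilon}\Big\}.$$

Ties are broken arbitrarily unless stated otherwise.

**Definition 1 (Fabs estimate).** For $\lambda>0$, $\hat\beta^\varepsilon(\lambda)$ is the last iterate $\beta^t$ with $\lambda^t>\lambda$.

The following baseline combines the argument of Shi et al. (2018) with an error bound of Robinson (1981).

**Proposition 1.** Let $L(\beta)=\frac12\|y-X\beta\|^2$, with any fixed $X$, $y$, and $\lambda>0$. If $\varepsilon\max_l\|X_l\|^2<2\lambda$, then $\hat\beta^\varepsilon(\lambda)$ is reached in finitely many steps. Its distance to the set of minimizers of (1) is $O(\varepsilon)$ as $\varepsilon\to0$.

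Here $X_l$ is the $l$th column of $X$. Fabs thus converges at rate $\varepsilon$ whenever the Lasso solution is unique.

## 3. The limit as the step size goes to zero

### 3.1. An example with four observations

Consider a $2\times2$ table with one observation per cell. Let $X_1,X_2$ be the two row indicators and $X_3,X_4$ the two column indicators. Define

$$A=\tfrac12(X_1-X_2)^\top y,\qquad B=\tfrac12(X_3-X_4)^\top y,\qquad M=\tfrac12(X_1+X_2)^\top y.$$

Let $\alpha$ and $\alpha'$ be the distances from $A/\varepsilon$ and $B/\varepsilon$ to the nearest integer.

**Proposition 2.** Take the least squares loss, and suppose that $A,B,\lambda>0$ and $h=(M-A-B-\lambda)/2>0$. Then

$$\hat\beta^\varepsilon(\lambda)=\begin{cases}(A+h,\ h,\ B,\ 0)+O(\varepsilon),&0<\alpha'<\alpha<1/2,\\ (A,\ 0,\ B+h,\ h)+O(\varepsilon),&0<\alpha<\alpha'<1/2.\end{cases}$$

If $A/B$ is irrational, each case holds on a set of values of $1/\varepsilon$ with asymptotic density $1/2$, and the limit does not exist.

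The two vectors are the endpoints of the segment of Lasso solutions. The choice between them depends only on rounding. We next show that the choice can depend on an arbitrary computation.

### 3.2. Construction

A *counter program* has finitely many nonnegative integer counters, initially zero, and finitely many instructions of two types.

- **Increment:** add one to a specified counter and go to instruction $j'$.
- **Test:** if a specified counter is positive, subtract one and go to $j'$. Otherwise go to $j''$.

The program starts at instruction 1 and runs forever. We require that no instruction jumps to itself or to instruction 1. A test that subtracts one takes 3 units of time, and every other executed instruction takes 4. Let $C(T)$ be the value of counter 1 at time $T$.

**States and moves.** Take one standard basis vector $g$ for each counter and four, $a,b,e,f$, for each instruction. Let $d$ be the total number, so these vectors form the standard basis of $\mathbb R^d$. For a given instruction, write $g$ for the vector of its counter and $a',a''$ for the $a$-vectors of its successors. Represent the two types by the following chains of *states*:

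$$\text{increment:}\quad 3a\to3b\to3e-3g\to3e+3g\to3a', \tag{2}$$

$$\text{test:}\quad 3a\to3b\to2e+3f\to3e+5g\to3a'',\qquad 3e+5g\dashrightarrow3e-g\to3a'. \tag{3}$$

Each solid arrow $v\to\tilde v$ defines a *move* $u=\tilde v-v$. Each counter has the move $6g$, shared by all instructions that increment it. The dashed arrow will be a backward step along that move.

**Design.** Put $N=10^4d$. The matrix $X$ has $d+3$ rows, indexed by $0,\dots,d+2$, and the last $d$ rows are identified with $\mathbb R^d$. It has four kinds of columns.

1. *Entry columns:* $(1,\,3N^2,\,\pm N^2,\,\pm1,\dots,\pm1)$, with all choices of signs.
2. *Start columns:* $(1,\,0,\,\pm N^3,\,3N^4a_1)$, where $a_1$ belongs to instruction 1.
3. *Ordinary columns:* $(1,0,0,N^4u)$, for every move $u$ not of the form $3b-3a$.
4. *Correcting columns:* $(1,0,0,N^4(3b-3a))+\delta$, for every instruction. Here $\delta$ ranges over all vectors that are zero in row 0 and in the row of $a$, and $\pm1$ in every other row.

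Column 1 is the ordinary column for the move $6g$ of counter 1. Define

$$y^*=(N^7,\,3N^4,\,N^2,\,1,\dots,1),\qquad \lambda^*=N^7-N^2-2,$$

$$\mathcal K=\{X\beta:\ \beta\ge0,\ \|\beta\|_1\le N^7+2\}.$$

**Definition 2 (Admissible loss).** A loss $L(\beta)=\ell(X\beta)$ is admissible if $\ell$ is twice continuously differentiable and

$$\begin{aligned}\|\nabla\ell(z)-(z-y^*)\|_\infty&<1/4&&\text{for }z\in\mathcal K,\\ \|\nabla^2\ell(z)-I\|_{\rm op}&<5^{-d}N^{-10}&&\text{for }z\in\mathcal K\text{ with }z_0\ge1/4.\end{aligned} \tag{4}$$

These conditions are open in the $C^2$ norm and do not involve $\varepsilon$. Least squares is admissible for every response with $\|y-y^*\|_\infty<1/4$.

The entry columns first reduce the gradient of $\ell$ to order $\varepsilon$ in every row except row 0. An oscillation in row 2 then triggers a start column. From that time, the rescaled gradient follows (2) and (3), the coefficients store the counters, and the correcting columns keep errors from accumulating.

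### 3.3. Properties

The first lemma states that Fabs runs the program. The second supplies the programs we need.

**Lemma 1.** Fix a counter program, an admissible loss, and $0<\lambda<\lambda^*$. There is a number $D>0$ such that

$$\hat\beta_1^\varepsilon(\lambda)=\varepsilon\,C(D/\varepsilon)+O(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

If $C\equiv0$, then $\hat\beta_1^\varepsilon(\lambda)=0$ for all small $\varepsilon$. For least squares with response $y^*$, $D=N^7-N^2-\lambda$.

**Lemma 2.** From an algorithm that generates rationals $q_1,q_2,\ldots\in[0,1]$, one can compute a counter program and an integer $4\le R\le d$ such that the set of cluster points of $R\,C(T)/T$, as $T\to\infty$, is $[\liminf q_j,\limsup q_j]$. If all $q_j$ are zero, then $C\equiv0$.

**Theorem 1.** From an algorithm that generates rationals $q_1,q_2,\ldots\in[0,1]$, one can compute $X$, $y^*$, and $\lambda^*$ as above, and an integer $\lambda^\circ\in(0,\lambda^*)$, with the following properties.

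1. For every admissible loss and every $0<\lambda<\lambda^*$, there is a $\tau>0$ such that the set of cluster points of $\hat\beta_1^\varepsilon(\lambda)$, as $\varepsilon\to0$, is exactly
$$[\,\tau\liminf q_j,\ \tau\limsup q_j\,].$$
2. For least squares with response $y^*$ and $\lambda=\lambda^\circ$, we have $\tau=1$.
3. If all $q_j$ are zero, the coefficient in part 1 is zero for all small $\varepsilon$.

For the next result, an *input* is an integer triple $(X,y,\lambda)$ with $\lambda>0$. The loss is least squares, $\varepsilon$ is rational, and ties go to the smallest index. Recall that $\Pi^0_3$ is the class of statements of the form $\forall i\,\exists j\,\forall k\,P(i,j,k)$ with $P$ decidable. A complete problem for this class is strictly harder than the halting problem.

**Corollary 1.**

1. No algorithm determines $\lim_{\varepsilon\to0}\hat\beta_1^\varepsilon(\lambda)$ from the input, even if the limit is promised to exist and to equal 0 or 1. Hence no computable choice of step size guarantees an error below $1/2$ on all such inputs.
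2. A number in $[0,1]$ is this limit for some input if and only if it is the limit of a computable sequence of rationals.
3. There is a single input for which the limit exists, but the error at $\varepsilon=1/i$ is not $O(\varphi_i)$ for any computable sequence of positive rationals $\varphi_i\to0$.
4. Deciding whether the limit exists is $\Pi^0_3$-complete.

**Remark 1.** Proposition 1 and Corollary 1 apply to the same inputs. The distance to the solution set is $O(\varepsilon)$, while a coefficient may approach its limit at no computable rate, or have no limit. The convergence in Proposition 1 and Remark 3 of Shi et al. (2018) must therefore be read as convergence to a set.

**Remark 2.** In the proof of Corollary 1(1), variable 1 is selected for all small $\varepsilon$ if a given Turing machine halts, and for no small $\varepsilon$ otherwise. Eventual variable selection is thus also undecidable.

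## 4. Application to the SPR and smoothed 0–1 losses

Let $S(u)=1/(1+e^{-u})$. For $n$ observations $(x_i,y_i)$, the smoothed partial rank (SPR) loss without censoring and the smoothed 0–1 loss are

$$-\frac1{n(n-1)}\sum_{i\ne j}I(y_i\ge y_j)\,S\big((x_i-x_j)^\top\beta\big)\qquad\text{and}\qquad\frac1n\sum_iS(-y_ix_i^\top\beta).$$

We set the bandwidth to one, since another value only rescales $\beta$, $\varepsilon$, and $\lambda$ (Shi et al., 2018, Theorem 2 and Remark 4). Both losses have zero Hessian at the origin. Definition 2 allows for this by leaving the Hessian free near the origin.

**Theorem 2.** Fix a computable sequence of rationals $q_j\in[0,1]$ and either of the two losses. There are constants $c,\bar\lambda>0$ and a distribution of $(x,y)$, with $x$ finitely supported, such that the following holds for an iid sample with probability at least $1-c^{-1}e^{-cn}$. For every $0<\lambda<\bar\lambda$, there is a $\tau>0$ such that the set of cluster points of $\hat\beta_1^\varepsilon(\lambda)$, as $\varepsilon\to0$, is $[\tau\liminf q_j,\tau\limsup q_j]$.

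The sample is held fixed as $\varepsilon\to0$, so sampling noise does not remove the phenomenon. The distributions are built for this purpose, and the one for SPR is not claimed to follow a transformation model.

## 5. Discussion

For least squares, Fabs approaches the Lasso solution set at rate $\varepsilon$. We have shown that this cannot be upgraded to convergence of the coefficients, to a computable rate when they do converge, or to a decidable necessary and sufficient condition for convergence.

The designs in Theorem 1 are very large and have exactly dependent columns, so they describe the worst case rather than typical data. Proposition 2 shows that the simplest failure already occurs with ordinary dummy coding. Theorem 1 uses the gradient-based choices of Fabs, and we have not proved it for BLasso. In our examples the fitted values converge. Whether a nonconvex loss can make the fitted values uncomputable on an open set of problems remains open.

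## Appendix A. The counter programs

### Proof of Lemma 2

We first use a more convenient machine (Fischer et al., 1968). At each *tick*, its finite control sees which counters are zero and changes each counter by at most one. Such a machine can run several processes in parallel, and a process can evaluate any computable integer function (Minsky, 1967).

Write $q_j=m_j/n_j$ with integers $0\le m_j\le n_j$ and $n_j\ge1$, and put $q_0=0/1$. The machine works in stages $j=0,1,\dots$, of lengths $D_j$ ticks, with $D_{-1}=0$. Three processes run during stage $j$.

- An emitter has two pairs of counters, holding $m_j$ and $n_j-m_j$ tokens. It transfers the tokens of the first pair from one counter to the other, one per tick, and adds one to counter 1 each time. It then transfers those of the second pair without changing counter 1. It repeats this cycle, reversing direction each time. In $u$ ticks, counter 1 grows by $q_ju$, with error at most $n_j$.
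- A clock records the length of the stage.
- A third process reads and clears the previous stage's clock. It empties four spare counters and loads them with the tokens for stage $j+1$. It then waits at least $(j+2)(D_{j-1}+n_j+n_{j+1})$ ticks and ends the stage. The spare and current counters exchange roles, as do the two clocks.

Let $U_j=\sum_{i<j}D_i$. The waiting rule gives $U_j/U_{j+1}\to0$ and $(n_{j-1}+n_j)/U_j\to0$. At tick $U_j+u$, for $0\le u\le D_j$, counter 1 therefore equals

$$q_{j-1}U_j+q_ju+o(U_j).$$

Up to $o(1)$, its ratio to the number of ticks moves monotonically from $q_{j-1}$ to $q_j$, in increments that tend to zero. The cluster set of this ratio is $[\liminf q_j,\limsup q_j]$.

Now replace each tick by a finite branching block of increments and tests. A counter is inspected by a test, followed by an increment if the test subtracted one. On an extra empty counter, a test takes 4 time units, and an increment followed by a test takes 7. Since 4 and 7 are coprime, all branches of all blocks can be padded to a common duration $R\ge4$. The blocks have no loops, so $R\le d$. Finally, alternate between two copies of the program to remove self-jumps, and prefix a dummy first instruction. ∎

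## Appendix B. Proofs

We repeatedly use one consequence of the update for $\lambda^t$. Suppose a forward step from $\beta$ increases the $\ell_1$ norm and is immediately followed by a backward step to $\tilde\beta$. The first step lowers $L$ by at least $\varepsilon\lambda^{t+1}$, and the second raises it by less than that. Hence

$$L(\tilde\beta)<L(\beta). \tag{B.1}$$

In particular, a backward step never undoes the forward step just taken.

### Proof of Proposition 1

Let $m=\max_l\|X_l\|^2$. Suppose $\lambda^t>\lambda$ and the backward step is rejected. Then

$$-\nabla_lL(\beta^t)\,\mathrm{sign}(\beta_l^t)\ge\lambda^t-m\varepsilon/2>0 \tag{B.2}$$

for the candidate, and hence for every $l\in\mathcal A^t$. So every forward step increases $\|\beta\|_1$ by $\varepsilon$. It follows that $Q(\beta^t;\lambda^t)$ never increases, and it strictly decreases at backward steps.

While $\lambda^t>\lambda$, we thus have $\|\beta^t\|_1\le L(0)/\lambda$. Since $\beta^t\in\varepsilon\mathbb Z^p$, only finitely many pairs $(\beta^t,\lambda^t)$ are possible. None can repeat, because a cycle would contain a backward step. This proves termination.

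At the step with $\lambda^t>\lambda\ge\lambda^{t+1}$, we also have $\|\nabla L(\beta^t)\|_\infty\le\lambda+m\varepsilon/2$. Together with (B.2), this shows that $\partial Q(\beta^t;\lambda)$ contains a vector of sup norm at most $m\varepsilon/2$.

Robinson (1981) proves the following. If the graph of a set-valued map $F$ is a finite union of polyhedra, then for some $\kappa$ and all small $\xi$, every point of $F(\xi)$ is within $\kappa\|\xi\|$ of $F(0)$. Apply this to the inverse of $\partial Q(\cdot;\lambda)$. ∎

### Proof of Proposition 2

For $\beta\ge0$, put $\rho=\|\beta\|_1$, $x=(A-\beta_1+\beta_2)/\varepsilon$, and $x'=(B-\beta_3+\beta_4)/\varepsilon$. Up to a constant,

$$L=\tfrac12(M-\rho)^2+\tfrac12\varepsilon^2(x^2+x'^2).$$

The entries of $-\nabla L$ are $M-\rho\pm\varepsilon x$ and $M-\rho\pm\varepsilon x'$. Along the trajectory below they are at least $\lambda-O(\varepsilon)>0$. A forward step therefore moves whichever of $x,x'$ is larger in absolute value by one unit, opposite to its sign. By symmetry, assume $0<\alpha'<\alpha<1/2$.

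Until both $x$ and $x'$ lie in $(0,1)$, only columns 1 and 3 are used. Once both are in use, $|x-x'|\le1$, and exchanging one for the other cannot lower $x^2+x'^2$. By (B.1), no backward step occurs. This period ends at $\beta=(A,0,B,0)+O(\varepsilon)$.

Now consider a forward step from a point with

$$(|x|,|x'|)\in\{\alpha,1-\alpha\}\times\{\alpha',1-\alpha'\}.$$

It changes $x'$ if $|x'|=1-\alpha'$, and changes $x$ otherwise. Of the four backward steps that might follow, only the one giving absolute values $(1-|x|,1-|x'|)$ can satisfy (B.1). It does so only if $|x|+|x'|>1$, that is, only if $|x'|=1-\alpha'$.

A second consecutive backward step is rejected. With $\rho$ the norm before the forward step, it would raise $L$ by more than $\varepsilon(M-\rho)$, while the forward step lowered $L$ by less than that.

After at most two steps, then, $|x'|=\alpha'$ permanently, and Fabs alternates forward steps in columns 1 and 2. During this period $\lambda^t=M-\rho+O(\varepsilon)$, which gives the formula. The density statement follows from Weyl's theorem that $(At,Bt)$ is equidistributed modulo one when $A/B$ is irrational. ∎

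### Proof of Lemma 1

Throughout, $\varepsilon$ is sufficiently small. Constants in $O(\cdot)$ may depend on the program, the loss, and $\lambda$.

**Step 0. Rescaling.** For $\beta\ge0$, put

$$z=X\beta,\qquad\rho=\|\beta\|_1=z_0,\qquad s=\nabla\ell(z)/\varepsilon,\qquad\Lambda=-\lambda^t/\varepsilon.$$

The *cost* of column $l$ is $[L(\beta+\varepsilon1_l)-L(\beta)]/\varepsilon^2$, and its *saving* is $[L(\beta)-L(\beta-\varepsilon1_l)]/\varepsilon^2$. As long as all $\langle X_l,s\rangle$ are negative, Fabs obeys two rules.

- The backward candidate maximizes $\langle X_l,s\rangle$ over the support. It is accepted exactly when its saving exceeds $\Lambda$.
- A forward step adds a column minimizing $\langle X_l,s\rangle$, and $\Lambda$ is the largest cost of a forward step so far.

We follow the sequence generated by these rules and verify negativity along it.

Let $\zeta=5^{-d}/N$. Since $\|X_l\|\le8N^4$, condition (4) has the following consequences when $\rho\ge1/3$. A step changes $s$ by $\pm X_l$ plus a vector of norm at most $\zeta$. Also, with errors at most $\zeta$,

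$$\text{cost}=\langle X_l,s\rangle+\tfrac12\|X_l\|^2,\qquad\text{saving}=\langle X_l,s\rangle-\tfrac12\|X_l\|^2. \tag{B.3}$$

**Step 1. Bounds during the entry phase.** The entry phase lasts while only entry columns have been used. Put $r_2=N^2$ and $r_i=1$ for $i\ge3$. For each $i\ge2$, a forward step in this phase has entry $-r_i\,\mathrm{sign}(s_i)$ in row $i$, with either sign possible if $s_i=0$.

Call row $i\ge2$ *settled* once a column with a negative entry in that row has been used. Put $\theta=-s_1$. By (4),

$$|\varepsilon\theta-3N^2(N^2-\rho)|<\tfrac14,\qquad |\varepsilon s_i-r_i(\rho-1)|<\tfrac14\ \ \text{for unsettled }i. \tag{B.4}$$

While $\rho\le1/2$, only the column with all signs positive is used, and (B.1) excludes backward steps.

After that, a *run* means a maximal block of consecutive backward–forward pairs. Let $P=5^{d+1}+1$, so that $(2P+2)\zeta<0.01$. We prove three claims by a joint induction on the steps.

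(i) Every settled row has $|s_i|\le3r_i$.

(ii) No two backward steps are consecutive.

(iii) A run has fewer than $P$ backward steps.

*Claim (i).* An unsettled row has $s_i\le r_i+\zeta$, because $s_i$ increases only from nonpositive values. The step that settles it therefore begins and ends with $|s_i|\le r_i+\zeta$.

For a settled row, a forward step replaces $|s_i|$ by at most $\max(r_i,|s_i|-r_i)+\zeta$. A backward step replaces it by at most $|s_i|+r_i+\zeta$. So a backward–forward pair increases $\max(r_i,|s_i|)$ by at most $2\zeta$. A forward step from $|s_i|\le2r_i$ restores the bound $r_i+\zeta$. By (ii) and (iii), $|s_i|\le1.01r_i$ after each forward step, and $|s_i|\le3r_i$ after each backward step.

*Claim (ii).* Suppose a forward step in column $k$ begins at $s$, and the next step is backward and ends at $\tilde s$. Let $l$ be any column in the support. In rows 0 and 1 and in all unsettled rows, the columns used so far agree. On those rows, $s$ and $\tilde s$ differ by a vector of norm at most $2\zeta$.

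All entry columns have squared norm $10N^4+d+1$. By (i) and (B.3), the saving of $l$ at $\tilde s$ minus the cost of $k$ at $s$ is at most

$$6(N^4+d)+2\zeta\|X_l\|+2\zeta-(10N^4+d+1)<0.$$

The saving is thus below $\Lambda$, and a second backward step is rejected.

*Claim (iii).* Suppose a run has $P$ backward steps. They end at points with the same $\rho$. By (B.1), these points have strictly decreasing losses, and hence distinct fits $z$. Rows 0 and 1 of these fits agree.

For $i\ge2$, the values $z_i/\varepsilon$ are congruent modulo $2r_i$, and $s_i-z_i/\varepsilon$ varies by less than $0.01$. By (i), $z_i$ takes at most four values while row $i$ is settled. It takes one value while the row is unsettled. There are at most $5^{d+1}<P$ fits, a contradiction.

By (ii) and (iii), $\rho$ grows without bound unless the entry phase ends. By (B.4) and the bound $s_i\le r_i+\zeta$, all rows $i\ge2$ are settled when $\rho>2$.

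**Step 2. The entry phase ends with a start column.** Let $V_E$, $V_S$, and $V_O$ be the minima of $\langle X_l,s\rangle$ over entry columns, start columns, and all other columns. Put $\mu=\max_{i\ge3}|s_i|$. We have

$$V_E=s_0-3N^2\theta-\sum_{i\ge2}r_i|s_i|.$$

Every move has $\ell_1$ norm at most 11. For $\theta\ge0$, it follows that

$$\big|V_S-V_E-3N^2\theta+(N^3-N^2)|s_2|\big|\le4N^4\mu,\qquad V_O-V_E\ge(3N^2-1)\theta-11N^4\mu. \tag{B.5}$$

When $\rho\le2$, we have $\varepsilon\theta\ge2N^4$, $\varepsilon|s_2|\le2N^2$, and $\varepsilon\mu\le2$. Then $V_E$ is strictly smallest. When $\rho>2$, we have $|s_2|\le3N^2$ and $\mu\le3$, and (B.5) gives:

- $V_O>V_E$ if $\theta\ge N^3/20$;
- $V_S>V_E$ if $\theta>2N^3$;
- $V_S<V_E$ if $0\le\theta\le N^3/10$ and $|s_2|\ge N^2/3$.

Suppose $\theta$ fell below $N^3/20$ during the entry phase. Each step changes $\theta$ by at most $3N^2+\zeta$, and a run has net effect less than one. So two consecutive forward steps would begin with $\theta\in[N^3/20,N^3/10]$. If the first begins with $|s_2|<N^2/3$, the second begins with $|s_2|>N^2/3$. One of them therefore cannot use an entry column, a contradiction.

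Thus $\theta\ge N^3/20$ throughout the phase. By (B.4), $\rho$ stays bounded, so the phase ends. The three comparisons show that it ends with a start column, taken at a point with

$$N^3/20\le\theta\le2N^3,\qquad|s_2|\le3N^2,\qquad\mu\le3,\qquad|\rho-N^2|\le1. \tag{B.6}$$

Up to this point, $\varepsilon\theta\le4N^4$ and $\varepsilon|s_i|\le2r_i$ for $i\ge2$. Hence $\varepsilon\langle X_l,s\rangle\le-N^7+20N^6<0$ for every column, as Step 0 requires.

We also need a bound on the costs incurred so far.

- A forward entry step with $\rho\le1/2$ has cost at most $(1-N^7)/\varepsilon$, by (4).
- Any later forward entry step has cost at most the current $s_0$, by (B.3) and $\theta\ge N^3/20$.
- From $\rho=1/2$ on, $s_0$ never falls more than 2 below an earlier value, by (ii) and (iii).

At the point (B.6), therefore,

$$\Lambda\le s_0+2. \tag{B.7}$$

**Step 3. Execution of the program.** Assign the move $u=0$ to entry columns and $u=3a_1$ to start columns. Every column is then $(1,0,0,N^4u)$ plus a vector that is zero in row 0 and has sup norm at most $N^3$.

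We show by induction that, after the start step and while $\lambda^t>\lambda$,

$$s=(s_0,0,0,N^4v)+\xi,\qquad\xi_0=0,\qquad\|\xi\|_\infty\le3N^3. \tag{B.8}$$

Here $v$ follows (2) and (3) as the program dictates. The coefficient of the column with move $6g$ is $\varepsilon$ times the corresponding counter, and no other coefficient decreases. By (B.6), equation (B.8) holds with $v=0$ just before the start step and with $v=3a_1$ just after it.

*Choice of columns.* Since $\|u\|_1\le11$ and $\|v\|_1\le8$,

$$\big|N^{-8}(\langle X_l,s\rangle-s_0)-\langle u,v\rangle\big|\le\frac{41}N+\frac{3(d+2)}{N^2}<0.01.$$

Columns with different integer values of $\langle u,v\rangle$ are thus ranked by those values. Table 1 lists the extremes. To check its last five rows, note that a move of another instruction overlaps $v$ only in $g$. Its coefficient there lies in $\{-5,-3,0,1,5\}$, apart from the shared move $6g$.

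**Table 1.** Extreme values of $\langle u,v\rangle$. The number in parentheses bounds the values of all remaining moves.

| State $v$ | Squared norm | Minimizing move | Value | Maximizing move | Value |
|---|---|---|---|---|---|
| $3a$ | 9 | $3b-3a$ | −9 (0) | any move into $3a$ | 9 (0) |
| $3b$ | 9 | the move out of $3b$ | −9 (0) | $3b-3a$ | 9 (0) |
| $3e-3g$ | 18 | $6g$ | −18 (−15) | $3e-3g-3b$ | 18 (15) |
| $3e+3g$ | 18 | $3a'-3e-3g$ | −18 (−15) | $6g$ | 18 (15) |
| $2e+3f$ | 13 | $e+5g-3f$ | −7 (−6) | $2e+3f-3b$ | 13 (0) |
| $3e+5g$ | 34 | $3a''-3e-5g$ | −34 (−25) | $6g$, then $e+5g-3f$ | 30, then 28 (25) |
| $3e-g$ | 10 | $3a'-3e+g$ | −10 (−6) | $2e+3f-3b$ | 6 (5) |

In every state, a forward step follows the solid arrow.

*The threshold.* We also have $|N^{-8}\|X_l\|^2-\|u\|^2|<0.01$. By (B.3), with errors below $0.04$,

$$2N^{-8}(\text{cost}-s_0)=\|v+u\|^2-\|v\|^2,\qquad2N^{-8}(\text{saving}-s_0)=\|v\|^2-\|v-u\|^2.$$

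Call the right sides the *rise* and the *drop*. The start step has rise 9. Every solid arrow has rise at most 21, and each arrow out of $3b$ has rise at least 4. So some forward step among the last five has rise at least 4.

Each step changes $s_0$ by $\pm1$, up to $\zeta$. Each instruction contains at most one backward step, so $s_0$ never falls more than 2 below an earlier value in this phase. With (B.7), we obtain

$$3.9\le2N^{-8}(\Lambda-s_0)\le21.1. \tag{B.9}$$

*Backward decisions.* We consider each state.

- At $3a_1$, $3e-3g$, $3e+3g$, and $2e+3f$, the candidate is the column just used. It is rejected by (B.1). Recall that $3a_1$ is visited only once.
- At any other state $3a$, the candidate is a move into $3a$, with drop $-9$, $-25$, or $-1$. At $3b$, it is a correcting column, with drop 0. At $3e-g$, it is the move $2e+3f-3b$, used earlier in the same instruction, with drop $-10$. All are rejected by (B.9).
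- At $3e+5g$ with a positive counter, the candidate is $6g$. Its drop is $34-10=24$, so it is accepted by (B.9). This is the dashed arrow.
- At $3e+5g$ with a zero counter, the column with move $6g$ is not in the support. The candidate is the column just used, and it is rejected.

These are exactly the transitions of the program.

*Error control.* A step in an ordinary column changes each $\xi_i$ by at most $\zeta$. At $3a$, the chosen correcting column minimizes $\langle\delta,s\rangle=\langle\delta,\xi\rangle$. In every row other than row 0 and that of $a$, it replaces $|\xi_i|$ by at most $\max(1,|\xi_i|-1)+\zeta$. In the row of $a$, it changes $\xi_i$ by at most $\zeta$.

Consecutive instructions are distinct, so each row $i\ge1$ is corrected at least once every ten steps. Initially $\|\xi\|_\infty\le2N^3+\zeta$, and hence $\|\xi\|_\infty\le2N^3+1$ at all times.

Finally, (B.8) and (B.9) give $\varepsilon s_0=-\lambda^t+O(\varepsilon)$ and $\varepsilon\langle X_l,s\rangle=-\lambda^t+O(\varepsilon)<0$. By (4), $\rho\le N^7+1$, so all points examined lie in $\mathcal K$. This completes the induction.

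**Step 4. Elapsed time.** Just after the start step, (B.6) and (B.9) give $\lambda^t>\lambda^*>\lambda$. So $\hat\beta^\varepsilon(\lambda)$ is reached while the program is running. Its fit $z^\varepsilon$ satisfies

$$\nabla\ell(z^\varepsilon)=(-\lambda,0,\dots,0)+O(\varepsilon).$$

On the convex set $\mathcal K\cap\{z_0\ge1/4\}$, condition (4) implies

$$\|\nabla\ell(z)-\nabla\ell(\tilde z)-(z-\tilde z)\|\le0.01\|z-\tilde z\|. \tag{B.10}$$

Therefore $\|z^\varepsilon-z^{\varepsilon'}\|=O(\varepsilon+\varepsilon')$. It follows that $z_0^\varepsilon=\rho_1+O(\varepsilon)$ for a constant $\rho_1\ge N^7-\lambda-1/4$.

Next compare the fits at the point (B.6) for two step sizes $\varepsilon$ and $\varepsilon'$. Their gradients are $O(\varepsilon+\varepsilon')$ outside row 0. Their difference $\Delta$ satisfies $\Delta_1=3N^2\Delta_0$, so its part outside row 0 has norm at least $\|\Delta\|/2$. By (B.10), $\|\Delta\|=O(\varepsilon+\varepsilon')$. The program thus starts at $\rho=\rho_0+O(\varepsilon)$ for a constant $\rho_0\le N^2+1$.

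Put $D=\rho_1-\rho_0>0$. The duration of an instruction equals its number of forward steps minus its number of backward steps. The program has therefore run for time $D/\varepsilon+O(1)$, which proves the formula for $\hat\beta_1^\varepsilon(\lambda)$. If $C\equiv0$, column 1 is never used. For least squares with response $y^*$, we have $\rho_1=N^7-\lambda$ and $\rho_0=N^2$. ∎

### Proof of Theorem 1

Apply the construction to the program of Lemma 2. With $T=D/\varepsilon$, Lemma 1 gives

$$\hat\beta_1^\varepsilon(\lambda)=\frac DR\cdot\frac{R\,C(T)}T+O(\varepsilon).$$

Take $\tau=D/R$ and $\lambda^\circ=N^7-N^2-R$. Since $4\le R\le d$, we have $0<\lambda^\circ<\lambda^*$. Part 3 follows from the statements about $C\equiv0$ in the two lemmas. ∎

### Proof of Corollary 1

By Proposition 1, $\hat\beta^\varepsilon(\lambda)$ can be computed exactly for every rational $\varepsilon$ below an explicit threshold.

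1. Given a Turing machine, set $q_j=1$ if it halts within $j$ steps and $q_j=0$ otherwise. For the input $(X,y^*,\lambda^\circ)$, the limit is 1 if the machine halts and 0 if it does not. Either kind of algorithm would solve the halting problem.

2. Necessity follows by taking $\varepsilon=1/i$. For sufficiency, truncate the sequence to $[0,1]$ and apply Theorem 1.

3. Specker (1949) gives a computable increasing sequence of rationals in $[0,1]$ whose limit is not computable. Apply Theorem 1 to it. An error bound $\kappa\varphi_i$, for an integer $\kappa$ and all large $i$, would let us compute the limit by searching for a large $i$ with $\kappa\varphi_i$ small.

4. The Cauchy criterion over rational step sizes is a $\Pi^0_3$ statement. For hardness, take a statement $\forall i\,\exists j\,\forall k\,P(i,j,k)$. For each $i\ge1$, start with $j=1$ and search for a $k$ that refutes it. When one is found, output $2^{-i}$ and move to the next $j$. Interleave these searches, and output 0 after every computation step. The resulting sequence has lower limit zero. It converges exactly when each $i$ produces finitely many outputs, that is, exactly when the statement is true. Apply Theorem 1. ∎

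### Proof of Theorem 2

Take $X$ and $y^*$ from Theorem 1. Let $\chi$ be a smooth odd function equal to 1 on $[1,\infty)$, and put

$$\ell_*(z)=-y^{*\top}z+\tfrac12\chi(z_0/h)\|z\|^2.$$

This function is odd. On $\mathcal K$ we have $\|z\|\le8N^4z_0$, so $\nabla\ell_*(z)-(z-y^*)=O(h)$. The Hessian equals $I$ where $z_0\ge h$. Thus $\ell_*$ satisfies (4) for small $h>0$.

Let $\psi(u)=S(-u)-\frac12=-\frac12\tanh(u/2)$. We use a standard argument from neural network approximation (Pinkus, 1999). Fix a cube centered at zero that contains $\mathcal K$, and consider the $C^2$ closure of the span of the functions $\psi(\omega^\top z)$.

All odd derivatives of $\psi$ at zero are nonzero. Differentiating $\psi(t\omega^\top z)$ at $t=0$ therefore shows that the closure contains $(\omega^\top z)^j$ for every odd $j$. It thus contains all odd polynomials, and hence all smooth odd functions. So some finite sum

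$$F(z)=\sum_i\gamma_i\psi(\omega_i^\top z)$$

satisfies (4). Since $\psi$ is odd, we may take every $\gamma_i>0$. Let $\gamma=\sum_i\gamma_i$, and let $W$ equal $\omega_i$ with probability $\gamma_i/\gamma$.

For the smoothed 0–1 loss, take $y=\pm1$ with equal probabilities, independently of $W$, and set $x=yX^\top W$. As a function of $z=X\beta$, the expected loss is $\frac12+F(z)/\gamma$.

For SPR, take $y$ uniform on $(0,1)$, independently of $W$, and set $x=I(y>1/2)X^\top W$. Pairs on the same side of $1/2$ contribute a constant to the expected loss, because $S(u)+S(-u)=1$. Pairs with $y_i>1/2\ge y_j$ have probability $1/4$. The expected loss is therefore a constant plus $F(z)/(4\gamma)$.

In both cases, the empirical loss is a linear combination of finitely many fixed smooth functions of $z$. Its coefficients are means or second-order U-statistics of indicators. By Hoeffding (1963), each deviates from its expectation by more than $t$ with probability at most $2\exp(-2\lfloor n/2\rfloor t^2)$.

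Condition (4) is open. With the stated probability, the empirical loss multiplied by $\gamma$, or by $4\gamma$ for SPR, is therefore admissible. Multiplying a loss by a positive constant multiplies every $\lambda^t$ by that constant and leaves the iterates unchanged. Theorem 1 now applies with $\bar\lambda=\lambda^*/(4\gamma)$. ∎
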